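\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tcolorbox}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}
\declaretheorem{proposition}
\declaretheorem{corollary}
\declaretheorem{definition}
\declaretheorem{fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bsig}{\bm{\sigma}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\Sol}{\mathrm{Solution}}
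\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof that Gradient Descent Ascent Solves\\ Hidden Strictly Convex Concave Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hidden convex concave game, each coordinate of a convex concave payoff is the output of a nonlinear function, and the players control only the inputs. Flokas, Vlatakis-Gkaragkounis and Piliouras showed that if the payoff is strictly convex concave, then gradient descent ascent reaches a von Neumann solution from every safe initialization. We give a self-contained proof of this theorem in under two pages. It allows strictness for only one player and a continuum of solutions. We describe each block of parameters by its signed travel time along a gradient curve. In these coordinates the state space has no boundary, and two inequalities together with Taylor's formula replace all of the stability theory in the original argument. The definition of safety presupposes that gradient curves exist for all time. We also show that this convention cannot be dropped in general, but that it can for operators of moderate growth, including all polynomials.
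\end{abstract}

\section{Introduction}

Continuous gradient descent ascent (GDA) is well understood in convex concave games. The distance to a saddle point never increases, and strict convexity or concavity for one player forces convergence \cite{CGC17,YLM24}. In generative adversarial networks (GANs), however, the players act through nonlinear maps, and the game in their parameters is neither convex nor concave. GDA can cycle there, or stop at points with no game theoretic meaning \cite{VFP19}.

Flokas, Vlatakis-Gkaragkounis and Piliouras \cite{FVP21} identified a class of such games in which plain GDA still has a non-local convergence guarantee. Later work has reached more general hidden games by changing the dynamics, through natural gradients \cite{MSGP22} or preconditioning \cite{SVMP23}. For the theorem on plain GDA, the only proof we know is the original one. It passes through six auxiliary statements and invokes Lyapunov's stability theorem, LaSalle's invariance principle and a pointwise convergence criterion from \cite{BB03}.

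\begin{center}
\textbf{Can the convergence of GDA in hidden games be proved\\ by elementary calculus along a single trajectory?}
\end{center}

\textbf{The class of games.} We consider the problems
\[
\min_{\btheta}\max_{\bphi}\; L(\bF(\btheta),\bG(\bphi)),
\]
where $L$ is convex concave and each coordinate of $\bF$ and $\bG$ has its own block of parameters. The goal is to bring the outputs $(\bF,\bG)$ to a saddle point of $L$, called a \emph{von Neumann solution}.

\textbf{Our results.} We answer the question positively, by reproving the main theorem of \cite{FVP21} under its original hypotheses (Theorem~\ref{thm:main} here, Theorem~5 there).\footnote{Statement numbers for \cite{FVP21} refer to the arXiv version of January 2021.}

\textit{No boundary.} Under GDA each block of parameters slides back and forth along one gradient curve. The original proof uses the output of the block as the coordinate on this curve. That choice requires inverse maps, puts gradient norms in denominators, and calls for an analysis of the boundary of the set of attainable outputs. We use the curve's own time parameter, which we call a \emph{clock}. Clocks range over all of $\R$, so these issues do not arise.

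\textit{No invariant sets.} The velocity of a clock is, up to sign, a partial derivative of $L$. Strictness makes the clocks of one player converge, and Taylor's formula then sends their velocities to zero. This shows that every limit point is a solution. The inequality that keeps the clocks bounded also shows that there is only one limit point.

\textit{Sources of the ingredients.} The motion along gradient curves comes from \cite{VFP19,FVP21}. Clocks are the dual variables in the correspondence between reparametrized gradient flow and mirror descent, developed for minimization by Amid and Warmuth \cite{AW20} and by Li, Wang, Lee and Arora \cite{LWLA22}. Our energy is the Lyapunov function of \cite{FVP21} after a change of variable, and in this form it is a Fenchel coupling in the sense of Mertikopoulos and Sandholm \cite{MS16}. The bound on its derivative, and the idea of treating the strict player first, are those of the non-hidden case \cite[Proposition~4.1]{CGC17}. The Taylor estimate is an easy case of Barbalat's lemma \cite[Lemma~8.2]{Kha02}, and recentering at a limit point is familiar from Opial's lemma \cite{Opi67}. Our contribution is to run the whole argument in clocks, where these pieces suffice. We prove each piece that we use.

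\textbf{Organization.} Section~\ref{sec:prelim} sets up the model and the clocks. Section~\ref{sec:results} states the results, Section~\ref{sec:app} applies the argument to a GAN, and Section~\ref{sec:disc} concludes. The entire proof of the main theorem is in Appendices~\ref{app:background}, \ref{app:prelim}, \ref{app:general} and~\ref{app:strict}. It does not depend on the remaining material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms. A dot is a derivative in the time $t$ of GDA, and a prime is a derivative along a gradient curve. A limit point of $\bs(t)$ is a limit of $\bs(t_\ell)$ for some sequence $t_\ell\to\infty$.

\subsection{Hidden Convex Concave Games}
The players have $C^2$ operators $f_i:\R^{n_i}\to\R$ and $g_j:\R^{m_j}\to\R$, with outputs
\[
\bx=\bF(\btheta)=(f_1(\btheta_1),\dots,f_n(\btheta_n)),\qquad
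\by=\bG(\bphi)=(g_1(\bphi_1),\dots,g_m(\bphi_m)).
\]
The payoff $L$ is $C^2$ on $X\times Y$, where $X$ and $Y$ are open convex sets containing the ranges of $\bF$ and $\bG$. One may take $X=\R^n$ and $Y=\R^m$.

\begin{definition}\label{def:cc}
We call $L$ convex concave if all the functions $L(\cdot,\by)$ are convex and all the functions $L(\bx,\cdot)$ are concave. We call it strictly convex concave if, in addition, at each $(\bx,\by)$ the function $L(\cdot,\by)$ is strictly convex or the function $L(\bx,\cdot)$ is strictly concave.
\end{definition}

The set $\Sol(L)$ consists of the pairs $(\bp,\bq)$ such that
\begin{equation}\label{eq:saddle}
L(\bp,\by)\le L(\bp,\bq)\le L(\bx,\bq)\qquad\text{for all }\bx\in X,\ \by\in Y.
\end{equation}
For convex concave $L$, these are exactly the zeros of the vector field $\bV=(\nabla_{\bx}L,\,-\nabla_{\by}L)$.

To treat both players at once, put $d=n+m$. List the operators $f_1,\dots,f_n,g_1,\dots,g_m$ as $h_1,\dots,h_d$, and their parameter blocks as $\bw_1,\dots,\bw_d$. The GDA dynamics are then
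\begin{equation}\label{eq:gda}
\dot{\bw}_k=-V_k(\bz)\,\nabla h_k(\bw_k),\qquad \bz=(\bx,\by)=(h_1(\bw_1),\dots,h_d(\bw_d)).
\end{equation}

\subsection{Reparametrization}
Fix an initialization. The \emph{gradient curve} $\gamma_k$ of block $k$, and the output $a_k$ along it, are given by
\[
\gamma_k'=\nabla h_k(\gamma_k),\qquad \gamma_k(0)=\bw_k(0),\qquad a_k=h_k\circ\gamma_k .
\]

\begin{definition}[{\cite[Definitions 2 and 3]{FVP21}}]\label{def:safe}
The initialization is safe for $\bz^*\in\Sol(L)$ if, for each $k$, we have $\nabla h_k(\bw_k(0))\ne\bzero$ and $z_k^*$ lies in the image of $a_k:\R\to\R$. We write $Z$ for the set of solutions for which the initialization is safe.
\end{definition}

Here, as in \cite{FVP21}, the definition takes each gradient curve to be defined on all of $\R$. Section~\ref{sec:finite} examines this convention. For $\bs\in\R^d$ put $\ba(\bs)=(a_1(s_1),\dots,a_d(s_d))$. The \emph{clocks} are the coordinates of the solution of
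\begin{equation}\label{eq:clock}
\dot{\bs}=-\bV(\ba(\bs)),\qquad \bs(0)=\bzero .
\end{equation}

\begin{restatable}{lemma}{lemclock}\label{lem:clock}
Suppose $Z\neq\emptyset$. Then each $a_k$ is $C^1$ and strictly increasing, and $Z=\Sol(L)\cap\ba(\R^d)$. For as long as $\bs(t)$ exists, the solution of \eqref{eq:gda} is $\bw_k(t)=\gamma_k(s_k(t))$, with output $\bz(t)=\ba(\bs(t))$.
\end{restatable}

\section{Learning in Hidden Convex Concave Games}\label{sec:results}

\subsection{General Case}
The \emph{energy} centered at $\bsig\in\R^d$ is
\[
E_{\bsig}(\bs)=\sum_{k=1}^d\int_{\sigma_k}^{s_k}\bigl(a_k(u)-a_k(\sigma_k)\bigr)\,\dd u .
\]
We need two inequalities about it. The first says that it controls the distance to its center. The second says that it does not increase when the center represents a solution.

\begin{restatable}{lemma}{lemenergy}\label{lem:energy}
Let $L$ be convex concave and let $\ba(\bsig)=(\bp,\bq)\in Z$.
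\begin{enumerate}
\item[(a)] $E_{\bsig}\ge0$, and for each $\epsilon>0$ there is $c>0$ such that $\|\bs-\bsig\|_\infty\le\epsilon+E_{\bsig}(\bs)/c$ for all $\bs$.
\item[(b)] Along \eqref{eq:clock}, \ $\frac{\dd}{\dd t}E_{\bsig}(\bs(t))\le L(\bp,\by(t))-L(\bx(t),\bq)\le0$.
\end{enumerate}
\end{restatable}

\subsection{Hidden strictly convex concave games}
We can now state the convergence theorem of \cite{FVP21}. The existence of the trajectory and the convergence of the parameters come out of the same proof, so we include them.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Let $L$ be strictly convex concave and suppose $Z\ne\emptyset$. Then the solution of \eqref{eq:gda} exists for all $t\ge0$, the parameters $(\btheta(t),\bphi(t))$ converge, and $(\bF(\btheta(t)),\bG(\bphi(t)))$ converges to a point of $Z$.
\end{restatable}

The table shows what becomes of each step of the original proof.

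\begin{center}\small
\begin{tabular}{lll}
\toprule
Step & In \cite{FVP21} & Here\\
\midrule
Motion along gradient curves & Lemma 1 & Lemma~\ref{lem:clock}\\
Inverse maps and output dynamics & Theorem 1 & not needed\\
Monotonicity of the energy & Lemma 2 & Lemma~\ref{lem:energy}(b)\\
Stability of each solution & Theorem 2, by Lyapunov's theorem & not needed\\
Confinement of the trajectory & Claim 1, by boundary analysis & Lemma~\ref{lem:energy}(a)\\
Limit points are solutions & Lemma 3, by LaSalle's principle & Taylor's formula\\
Uniqueness of the limit & stability and \cite{BB03} & Lemma~\ref{lem:energy}(a) again\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Gradient curves with a finite lifetime}\label{sec:finite}
Some natural operators, such as $w\mapsto w^3$, have gradient curves that escape to infinity in finite time, and so fall outside Definition~\ref{def:safe}. Call an initialization \emph{weakly safe} for $\bz^*$ if it meets that definition with each $\gamma_k$ and $a_k$ taken on the maximal interval of existence $I_k$ of $\gamma_k$. Weak safety alone is not enough, so the convention $I_k=\R$ cannot simply be removed from the theorem.

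\begin{restatable}{proposition}{propblow}\label{prop:blow}
Let $f(\theta)=\theta$, $g(\phi)=\exp(e^{\phi})$ and $L(x,y)=x^2/2+x(y-e)$. Then $L$ is strictly convex concave and the initialization $(2,0)$ is weakly safe for its solution $(0,e)$, but GDA blows up by time $1$.
\end{restatable}

Such a failure requires an operator that grows very quickly.

\begin{restatable}{proposition}{propgrowth}\label{prop:growth}
Suppose that for each $k$, either $I_k=\R$ or there is $C>0$ with $|h_k(\bw)|\le\exp(C(1+\|\bw\|^2))$ for all $\bw$. Then Theorem~\ref{thm:main} holds with $Z$ defined by weak safety.
\end{restatable}

\section{Applications}\label{sec:app}

\textbf{The vanilla GAN.} Let $\bpi\in(0,1)^n$ be a probability vector. In \cite[Appendix D.2]{FVP21}, the generator $\bx$ and the discriminator $\by$ are coordinatewise sigmoids of their parameters. The maximizing player also controls a multiplier $\lambda\in\R$ directly, and the payoff is
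\[
L(\bx,(\by,\lambda))=\sum_i\pi_i\log y_i+\sum_ix_i\log(1-y_i)+\lambda\Bigl(\sum_ix_i-1\Bigr).
\]
This payoff is affine in $\bx$ and in $\lambda$, so it is not strictly convex concave, and \cite{FVP21} gives it a separate invariance argument. Their deductions also go through in clocks, with one more use of Taylor's formula.

\begin{restatable}{corollary}{corgan}\label{cor:gan}
In this game, GDA satisfies $(\bx(t),\by(t),\lambda(t))\to(\bpi,\tfrac12\mathbf{1},\log2)$ from every initialization.
\end{restatable}

\section{Discussion}\label{sec:disc}
After Lemma~\ref{lem:clock}, the proof of Theorem~\ref{thm:main} uses only that each $a_k$ is a strictly increasing $C^1$ function on the line. The dimensions of the blocks and the critical points of the operators play no further role. The reduction does rely on the blocks being disjoint. When outputs share parameters their gradient flows need not commute, and then a single clock per output need not determine the parameters; see \cite{LWLA22}.

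\appendix

\section{Background}\label{app:background}

\begin{tcolorbox}
We take two things as known. A differentiable convex function lies above its tangent planes. A $C^1$ vector field on an open set has unique maximal solutions, and a solution that stays in a compact subset in forward time exists for all $t\ge0$. The only other tool is the following case of Barbalat's lemma.
\end{tcolorbox}

\begin{fact}\label{fact:taylor}
If $u:[0,\infty)\to\R$ is $C^2$, has a finite limit and satisfies $|\ddot u|\le K$, then $\dot u(t)\to0$.
\end{fact}
\begin{proof}
For $\delta>0$, Taylor's formula gives $|\dot u(t)|\le|u(t+\delta)-u(t)|/\delta+K\delta/2$. Let $t\to\infty$ and then $\delta\to0$.
\end{proof}

\section{Preliminaries}\label{app:prelim}

\begin{tcolorbox}
We build the GDA trajectory from the clocks, so no map has to be inverted.
\end{tcolorbox}

\lemclock*
\begin{proof}[Proof of Lemma~\ref{lem:clock}]
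The curve $\gamma_k$ does not start at a stationary point of $h_k$, so by uniqueness it never meets one. Hence $a_k'=\|\nabla h_k(\gamma_k)\|^2$ is continuous and positive. The formula for $Z$ restates Definition~\ref{def:safe}. The functions $\bw_k(t)=\gamma_k(s_k(t))$ have the right initial values and have output $\ba(\bs(t))$. By the chain rule,
\[
\dot{\bw}_k=\dot s_k\,\gamma_k'(s_k)=-V_k(\ba(\bs))\,\nabla h_k(\bw_k).
\]
So they solve \eqref{eq:gda}, whose solution is unique because its right-hand side is $C^1$.
\end{proof}

\section{Hidden Convex Concave Games}

\subsection{General case}\label{app:general}

\begin{tcolorbox}
Part (a) holds because each $a_k$ is increasing. Part (b) is the tangent plane inequality, applied once for each player.
\end{tcolorbox}

\lemenergy*
\begin{proof}[Proof of Lemma~\ref{lem:energy}]
(a) Each summand of $E_{\bsig}$ is nonnegative because $a_k$ is increasing. Let $c>0$ be the least of the $2d$ numbers $|a_k(\sigma_k\pm\epsilon)-a_k(\sigma_k)|$. The $k$th integrand has absolute value at least $c$ wherever $|u-\sigma_k|\ge\epsilon$. Thus $E_{\bsig}(\bs)\ge c\,(|s_k-\sigma_k|-\epsilon)$ for every $k$.

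(b) We have $\nabla E_{\bsig}(\bs)=\ba(\bs)-\ba(\bsig)=(\bx-\bp,\by-\bq)$. Therefore
\begin{align*}
\frac{\dd}{\dd t}E_{\bsig}(\bs)
&=\langle\nabla_{\bx}L(\bx,\by),\bp-\bx\rangle+\langle\nabla_{\by}L(\bx,\by),\by-\bq\rangle\\
&\le\bigl[L(\bp,\by)-L(\bx,\by)\bigr]+\bigl[L(\bx,\by)-L(\bx,\bq)\bigr]=L(\bp,\by)-L(\bx,\bq),
\end{align*}
which is nonpositive by \eqref{eq:saddle}.
\end{proof}

\subsection{Hidden strictly convex concave games}\label{app:strict}

\begin{tcolorbox}
The clocks are bounded, so they have a limit point. Two uses of Fact~\ref{fact:taylor} show that it represents a solution. The energy centered at that point then tends to zero.
\end{tcolorbox}

\thmmain*
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\bsig$ with $\ba(\bsig)=(\bp,\bq)\in Z$.

\emph{Step 1: the clocks are bounded.} By Lemma~\ref{lem:energy}, $E_{\bsig}(\bs(t))$ is nonnegative and nonincreasing, and $\bs(t)$ is bounded. So $\bs(t)$ exists for all $t\ge0$ and $E_{\bsig}(\bs(t))$ converges. Since $\bV\circ\ba$ and $\nabla E_{\bsig}$ are $C^1$, the second time derivatives of $s_k(t)$ and of $E_{\bsig}(\bs(t))$ are continuous functions of $\bs(t)$. Hence they are bounded, as Fact~\ref{fact:taylor} requires.

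\emph{Step 2: limit points represent solutions.} Let $\bar{\bs}$ be any limit point of $\bs(t)$, and write $\ba(\bar{\bs})=(\bar{\bx},\bar{\by})$. Fact~\ref{fact:taylor} gives $\frac{\dd}{\dd t}E_{\bsig}(\bs(t))\to0$, so Lemma~\ref{lem:energy}(b) and \eqref{eq:saddle} yield
\begin{equation}\label{eq:gap}
L(\bp,\bar{\by})=L(\bp,\bq)=L(\bar{\bx},\bq).
\end{equation}
Apply Definition~\ref{def:cc} at $(\bp,\bq)$. We may assume that $L(\cdot,\bq)$ is strictly convex; otherwise exchange the players and negate $L$, which leaves the dynamics unchanged. Then $\bp$ is the only minimizer of $L(\cdot,\bq)$, so \eqref{eq:gap} gives $\bar{\bx}=\bp$. As each $a_k$ is injective, $\bar s_k=\sigma_k$ for $k\le n$.

This holds for every limit point of the bounded trajectory, so $s_k(t)\to\sigma_k$ for $k\le n$. By Fact~\ref{fact:taylor}, $V_k(\ba(\bs(t)))=-\dot s_k(t)\to0$ for these $k$, and thus $\nabla_{\bx}L(\bp,\bar{\by})=\bzero$. By \eqref{eq:saddle} and \eqref{eq:gap}, $\bar{\by}$ maximizes $L(\bp,\cdot)$, so also $\nabla_{\by}L(\bp,\bar{\by})=\bzero$. Hence $\ba(\bar{\bs})\in\Sol(L)\cap\ba(\R^d)=Z$.

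\emph{Step 3: the clocks converge.} Fix a limit point $\bar{\bs}$. By Step~2, Lemma~\ref{lem:energy} applies with center $\bar{\bs}$. By part (b), $E_{\bar{\bs}}(\bs(t))$ is nonincreasing. It tends to $E_{\bar{\bs}}(\bar{\bs})=0$ along a sequence of times, so it tends to $0$. Part (a) now gives $\limsup_{t\to\infty}\|\bs(t)-\bar{\bs}\|_\infty\le\epsilon$ for every $\epsilon>0$, that is, $\bs(t)\to\bar{\bs}$. By Lemma~\ref{lem:clock}, the solution of \eqref{eq:gda} exists for all $t\ge0$, with $\bw_k(t)\to\gamma_k(\bar s_k)$ and $\bz(t)\to\ba(\bar{\bs})\in Z$.
\end{proof}

\subsection{Gradient curves with a finite lifetime}

\begin{tcolorbox}
If $I_k$ has a finite endpoint, a clock may reach it with finite energy. We first show this happening, and then show that the growth bound prevents it.
\end{tcolorbox}

\propblow*
\begin{proof}[Proof of Proposition~\ref{prop:blow}]
The payoff is strictly convex in $x$, affine in $y$ and stationary at $(0,e)$. Neither operator has a stationary point, the gradient curve $u\mapsto2+u$ of $f$ passes through $0$, and $g(0)=e$. This gives weak safety. Writing $g=g(\phi)>1$, the dynamics are $\dot\theta=e-\theta-g$ and $\dot\phi=\theta e^{\phi}g$. Hence
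\[
\frac{\dd}{\dd t}e^{-\phi}=-\theta g,\qquad
\frac{\dd}{\dd t}\bigl(\theta-e^{-\phi}\bigr)=(\theta-1)(g-1)+e-1 .
\]
The quantity $\theta-e^{-\phi}$ starts at $1$ and increases while $\theta\ge1$. At a first time with $\theta=1$ it would be less than $1$, so there is no such time. Thus $\theta>1$ throughout, and the positive function $e^{-\phi}$ starts at $1$ and has derivative less than $-1$. The solution therefore cannot exist on all of $[0,1]$.
\end{proof}

\propgrowth*
\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Lemmas~\ref{lem:clock} and~\ref{lem:energy} hold with $\R^d$ replaced by the open box $B=I_1\times\dots\times I_d$. The proofs are the same, taking $\epsilon$ small enough that $\sigma_k\pm\epsilon\in I_k$. We show that the $k$th summand of $E_{\bsig}$ tends to infinity at each finite endpoint of $I_k$. Then $\bs(t)$ stays in a compact subset of $B$, and Steps 1--3 apply as written.

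Drop the index $k$, and let $\beta$ be a finite right endpoint of $I$. For a left endpoint, replace $h$ by $-h$ and reverse the curve. On $(\sigma,\beta)$ put $b=a-a(\sigma)>0$, so that $b'=\|\gamma'\|^2$. Suppose that $\int_\sigma^\beta b<\infty$, and fix $r\in(\sigma,\beta)$ with $\int_r^\beta b\le1/(2C)$. For $r<v<\beta$, the Cauchy--Schwarz inequality and the growth bound give
\[
\|\gamma(v)-\gamma(r)\|^2\le\Bigl(\int_r^v\sqrt{b'}\Bigr)^2
\le\int_r^v b\cdot\int_r^v\frac{b'}{b}
\le\frac1{2C}\log\frac{b(v)}{b(r)}
\le\frac12\|\gamma(v)\|^2+C_1,
\]
with $C_1$ independent of $v$. So $\gamma$ is bounded on $[r,\beta)$ and extends past $\beta$, contradicting the maximality of $I$.
\end{proof}

\section{Applications}

\begin{tcolorbox}
Convergence passes from the discriminator to the generator, and from the generator to the multiplier.
\end{tcolorbox}

\corgan*
\begin{proof}[Proof of Corollary~\ref{cor:gan}]
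Take $X=(0,1)^n$ and $Y=(0,1)^n\times\R$. The payoff is convex concave and stationary at $(\bpi,\frac12\mathbf{1},\log2)$. The sigmoid and the identity have bounded positive derivatives, so their gradient curves exist for all time and sweep out $\R$. Every initialization is therefore safe for this solution.

Step~1 and equation \eqref{eq:gap} in the proof of Theorem~\ref{thm:main} did not use strictness. So at every limit point, $\bar{\by}$ maximizes $L(\bpi,(\by,\lambda))=\sum_i\pi_i\log(y_i(1-y_i))$, which forces $\bar{\by}=\frac12\mathbf{1}$. The discriminator's clocks thus converge, and Fact~\ref{fact:taylor} gives $0=\partial L/\partial y_i=2(\pi_i-\bar x_i)$ at every limit point. Then the generator's clocks converge, and Fact~\ref{fact:taylor} gives $0=\partial L/\partial x_i=\bar\lambda-\log2$. The bounded trajectory $\bs(t)$ thus has a single limit point, whose output is $(\bpi,\frac12\mathbf{1},\log2)$.
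\end{proof}

\end{document}
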